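# A short proof of asymptotic normality for the data-transformation test under the strongly spiked eigenvalue model

Claude

*Autonomous unpublished manuscript*

**Abstract**
We give a short proof of the main theorem of Ishii, Yata and Aoshima (2019) on testing a high-dimensional mean vector under the strongly spiked eigenvalue model. The theorem says that estimating the principal component scores has a negligible effect on their statistic, which is therefore asymptotically normal under the null hypothesis and local alternatives. The setting is theirs: the dimension and the sample size $n$ diverge, the number $k$ of spikes is fixed and given, the sphered data satisfy fourth-moment conditions, the eigenvalues satisfy $\lambda_1^2=o(n\sum_{s>k}\lambda_s^2)$, and the mean is not concentrated in the spiked directions. The proof treats all spikes together and expands no individual eigenvector. We also prove consistency of the variance estimator, which gives the size and power of the test. Two of the original assumptions, distinct spikes and vanishing mixed third moments, are not needed.

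**Keywords** Asymptotic normality · Dual covariance matrix · Large $p$ small $n$ · Noise reduction · Repeated eigenvalues · Spiked model

## 1 Introduction

Let $x_1,\dots,x_n$ be independent observations from a $p$-variate distribution with mean $\mu$ and covariance matrix $\Sigma=H\Lambda H^T$. Here $H=[h_1,\dots,h_p]$ is orthogonal and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ with $\lambda_1\ge\dots\ge\lambda_p\ge0$. We are concerned with testing

$$H_0:\mu=0\quad\text{vs.}\quad H_1:\mu\ne0 \tag{1}$$

as $m=\min\{p,n\}\to\infty$.

Bai and Saranadasa (1996) and Chen and Qin (2010) based tests on unbiased estimators of a squared distance, which for (1) is $\Delta=\|\mu\|^2$. Their normal limits are for the case $\lambda_1^2/\operatorname{tr}(\Sigma^2)\to0$. Aoshima and Yata (2018) introduced the strongly spiked eigenvalue (SSE) model, in which this ratio stays away from zero. For two samples, they recovered a normal limit by removing estimates of the first $k$ principal component scores. Ishii et al. (2019) developed the corresponding test of (1). Their Theorem 1 shows that the estimated scores may be used in place of the true ones, and their Theorem 2 gives the size and power.

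Their proof rests on three earlier results:

- a componentwise error bound for the scores, (S6.28) in the supplement to Aoshima and Yata (2018);
- a limit theorem of Aoshima and Yata (2015);
- a consistency result of Aoshima and Yata (2018) for the variance estimator.

The first of these carries the main difficulty. It follows each estimated component separately, and assumes that the spikes are distinct.

We prove both theorems without using these results. The statistic depends on the estimated scores only through two sums of squares, and these are unchanged when the $k$ components are rotated. Hence the components need not be identified. One approximation of the dual covariance matrix in spectral norm, followed by the expansion of one square, controls both sums. Apart from elementary probability, we use only Weyl's inequality, the Eckart–Young theorem and the central limit theorem for degenerate $U$-statistics.

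Several ingredients have earlier sources. The near-sphericity of the noise in the dual matrix goes back to Hall et al. (2005) and underlies the noise reduction (NR) method of Yata and Aoshima (2012). Nakayama (2026) analyses the NR eigenvalues by Weyl's inequality, as we do, for independent sub-Gaussian coordinates. Dinh et al. (2026) give a spectral reduction for principal component analysis that allows repeated spikes, under eighth moments and effective rank $o(n)$. Aoshima and Yata (2018) designed their scores to delete the diagonal of the Gram matrix; see also Abbe et al. (2022) on this device. The approximate commutation in Lemma 3 below is in the tradition of Davis and Kahan (1970) and Lyzinski et al. (2017). Our contribution is to show that these coarse estimates suffice for the test statistic.

Section 2 states the assumptions and results, and Section 3 applies them to a confidence region. The estimators are defined in Appendix 1, and the proofs are in Appendix 2.

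## 2 The one-sample test with transformed data

### 2.1 Assumptions

Write $x_l=H\Lambda^{1/2}z_l+\mu$, where the $z_l=(z_{1l},\dots,z_{pl})^T$ are i.i.d. with mean zero and identity covariance. Put $\Psi_r=\sum_{s\ge r}\lambda_s^2$. The labels below follow Ishii et al. (2019), and a prime marks a weakened condition.

**(A-i′)** There is a constant $\gamma\ge3$ such that $E(z_{rl}^4)\le\gamma$ for all $r$. Also, $E(z_{rl}^2z_{sl}^2)=1$ and $E(z_{rl}z_{sl}z_{tl}z_{ul})=0$ whenever $r\ne s,t,u$.

**(A-ii′)** For a fixed integer $k\ge1$, $\liminf_{p\to\infty}\lambda_k^2/\Psi_k>0$ and $\lambda_{k+1}^2/\Psi_{k+1}\to0$ as $p\to\infty$.

**Remark 1** The original (A-i) also requires the mixed third moments to vanish. Its fourth-moment bound is understood to be uniform in $r$, as stated in Aoshima and Yata (2018). The original (A-ii) also requires $\liminf(\lambda_r/\lambda_s-1)>0$ for $r<s\le k$. As in the original theorems, the statistic is computed with the $k$ of (A-ii′).

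### 2.2 Data transformation

Let $A=I_p-\sum_{j\le k}h_jh_j^T$, $\mu_*=A\mu$, $\Sigma_*=A\Sigma A$ and $\Delta_*=\|\mu_*\|^2$. In terms of the true scores $x_{jl}=h_j^Tx_l$, define

$$T_{DT}=\frac{1}{n(n-1)}\sum_{l\ne l'}x_l^TAx_{l'}=\frac{1}{n(n-1)}\sum_{l\ne l'}\Big(x_l^Tx_{l'}-\sum_{j=1}^kx_{jl}x_{jl'}\Big).$$

Its mean is $\Delta_*$ and its variance is $K_*=K_{1*}+K_{2*}$, where

$$K_{1*}=\frac{2\Psi_{k+1}}{n(n-1)},\qquad K_{2*}=\frac{4\mu_*^T\Sigma_*\mu_*}{n}.$$

Local and distant alternatives are described, respectively, by

**(A-iii)** $\limsup_{m\to\infty}\Delta_*^2/K_{1*}<\infty$;  **(A-iv)** $K_{1*}/\Delta_*^2\to0$ as $m\to\infty$.

**Proposition 1** *Assume (A-i′) and (A-ii′). As $m\to\infty$, we have $K_{2*}=o(K_{1*}+\Delta_*^2)$ and*

$$T_{DT}=\Delta_*+K_{1*}^{1/2}\zeta+o_P(K_{1*}^{1/2}+\Delta_*),\quad\text{where }\zeta\Rightarrow N(0,1).$$

### 2.3 The test statistic and its limit

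Let $\tilde x_{jl}$ be the estimated scores defined in Appendix 1. The statistic of Ishii et al. (2019) is

$$\widehat T_{DT}=\frac{1}{n(n-1)}\sum_{l\ne l'}\Big(x_l^Tx_{l'}-\sum_{j=1}^k\tilde x_{jl}\tilde x_{jl'}\Big).$$

Their two remaining conditions are

**(A-v)** $\lambda_1^2/(n\Psi_{k+1})\to0$ as $m\to\infty$;  **(A-vi)** $\liminf_{p\to\infty}\Delta_*/\Delta>0$ when $\Delta\ne0$.

Collect the scores in the $k\times n$ matrices $V=(x_{jl})$ and $\widetilde V=(\tilde x_{jl})$. Let $\|\cdot\|_F$ be the Frobenius norm and $1_n=(1,\dots,1)^T$. Then

$$n(n-1)(T_{DT}-\widehat T_{DT})=\big(\|\widetilde V1_n\|^2-\|V1_n\|^2\big)-\big(\|\widetilde V\|_F^2-\|V\|_F^2\big). \tag{2}$$

The next result controls both brackets.

**Proposition 2** *Assume (A-i′), (A-ii′) and (A-v). For any sequence of nonrandom matrices $C$ with $n$ rows and $\|C\|_F=1$,*

$$\|\widetilde VC\|_F^2-\|VC\|_F^2=o_P(\Psi_{k+1}^{1/2}+n\Delta)\quad\text{as }m\to\infty.$$

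**Theorem 1** *Assume (A-i′), (A-ii′), (A-v) and (A-vi). As $m\to\infty$,*

$$\widehat T_{DT}-T_{DT}=o_P(\max\{K_{1*}^{1/2},\Delta_*\}).$$

*If (A-iii) also holds, then*

$$\frac{\widehat T_{DT}-\Delta_*}{K_*^{1/2}}=\frac{\widehat T_{DT}-\Delta_*}{K_{1*}^{1/2}}+o_P(1)\Rightarrow N(0,1).$$

**Corollary 1** *Under (A-i′), (A-ii′) and (A-iv) to (A-vi), $\widehat T_{DT}/\Delta_*=1+o_P(1)$ as $m\to\infty$.*

### 2.4 Size and power

Fix $\alpha\in(0,1/2)$. Let $\Phi$ be the standard normal distribution function, and let $\Phi(z_\alpha)=1-\alpha$. With $\widehat K_{1*}$ from Appendix 1, the test is to

$$\text{reject }H_0\iff\widehat T_{DT}/\widehat K_{1*}^{1/2}>z_\alpha. \tag{3}$$

**Theorem 2** *Assume (A-i′), (A-ii′), (A-v) and (A-vi). As $m\to\infty$, the test (3) satisfies*

$$\text{Size}=\alpha+o(1),\qquad\text{Power}=\Phi\bigg(\frac{\Delta_*}{K_*^{1/2}}-z_\alpha\Big(\frac{K_{1*}}{K_*}\Big)^{1/2}\bigg)+o(1).$$

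*In particular, the power tends to one if (A-iv) also holds.*

**Remark 2** These results contain Theorems 1 and 2 of Ishii et al. (2019). They also cover equal spikes, such as Gaussian data with $\Sigma=\operatorname{diag}(p^{2/3},p^{2/3},1,\dots,1)$, $k=2$ and $n=\lceil p^{1/2}\rceil$. We do not treat the estimation of $k$, or their Theorem 3, which concerns the estimation of $\Delta$ under different conditions.

## 3 Application to a confidence region

Let $\widehat T_{DT}(\nu)$ be the statistic computed from $x_1-\nu,\dots,x_n-\nu$. The confidence region of Ishii et al. (2019) is

$$\mathcal R=\{\nu\in\mathbb R^p:|\widehat T_{DT}(\nu)|\le z_{\alpha/2}\widehat K_{1*}^{1/2}\}.$$

The vectors $x_l-\mu$ satisfy $H_0$, and $\widehat K_{1*}$ is translation invariant. Hence Theorem 1 and Lemma 1 below give $P(\mu\in\mathcal R)\to1-\alpha$ under (A-i′), (A-ii′) and (A-v).

## Appendix 1

### Estimation of the scores

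Let $X=[x_1,\dots,x_n]$ and $P_n=I_n-1_n1_n^T/n$. The dual sample covariance matrix is $S_D=P_nX^TXP_n/(n-1)$. On the subspace $1_n^\perp$, let its eigenvalues be $\hat\lambda_1\ge\dots\ge\hat\lambda_{n-1}$, with orthonormal eigenvectors $\hat u_j=(\hat u_{j1},\dots,\hat u_{jn})^T$. The NR eigenvalues of Yata and Aoshima (2012) are

$$\tilde\lambda_j=\hat\lambda_j-\frac1{n-1-j}\sum_{s=j+1}^{n-1}\hat\lambda_s. \tag{4}$$

Let $e_l$ be the $l$th coordinate vector of $\mathbb R^n$. The scores of Aoshima and Yata (2018) are

$$\tilde x_{jl}=\tilde h_{jl}^Tx_l,\qquad\tilde h_{jl}=\frac{(n-1)^{1/2}}{(n-2)\tilde\lambda_j^{1/2}}\,XP_n\Big(\hat u_j-\frac n{n-1}\hat u_{jl}e_l\Big). \tag{5}$$

They are defined when $\tilde\lambda_1,\dots,\tilde\lambda_k>0$. Lemma 3 shows that this event has probability tending to one, and we work on it.

### Estimation of the variance

Split $X=[X_1,X_2]$ into blocks of $n_1$ and $n_2$ columns with $|n_1-n_2|\le1$. The cross data matrix of Yata and Aoshima (2010) is

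$$S_{D(1)}=\{(n_1-1)(n_2-1)\}^{-1/2}P_{n_1}X_1^TX_2P_{n_2}.$$

Let $\widehat\Psi_{k+1}$ be the sum of its squared singular values, omitting the $k$ largest. Put $\widehat K_{1*}=2\widehat\Psi_{k+1}/\{n(n-1)\}$. Aoshima and Yata (2018) obtained the following conclusion under (A-i) and (A-ii).

**Lemma 1** *Under (A-i′) and (A-ii′), $\widehat K_{1*}/K_{1*}=1+o_P(1)$ as $m\to\infty$.*

## Appendix 2

For a matrix, $\|\cdot\|$ is the spectral norm, and $o_P$ and $O_P$ refer to this norm. Put $\tau=\Psi_{k+1}^{1/2}$, so that $K_{1*}^{1/2}\asymp\tau/n$. The eigenvalue assumptions enter only through

$$\lambda_{k+1}=o(\tau),\qquad\tau=O(\lambda_k),\qquad\lambda_1=o(n^{1/2}\tau). \tag{6}$$

The first two relations follow from (A-ii′), and the third is (A-v).

Let $y_l=x_l-\mu$, $Y=[y_1,\dots,y_n]$ and $\Lambda_k=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$. Let $Z$ be the $n\times k$ matrix with $(l,j)$ entry $z_{jl}$. Write $Y^TAY=W+D$, where $D$ is diagonal and $W=(w_{ll'})$ has zero diagonal. Then

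$$Y^TY=Z\Lambda_kZ^T+W+D. \tag{7}$$

### Two lemmas

**Lemma 2** *Assume (A-i′) and (A-ii′). Then:*

*(a) $E(w_{12}^2)=\tau^2$ and $E(w_{12}^4)\le\gamma^2\tau^4$.*

*(b) $W=o_P(n\tau)$ and $D-\operatorname{tr}(\Sigma_*)I_n=O_P(n^{1/2}\tau)$.*

*(c) For $C$ as in Proposition 2, both $\|WC\|_F$ and $\|Z^TWC\|_F$ are $O_P(n^{1/2}\tau)$.*

*Proof* (a) We have $w_{12}=\sum_{s>k}\lambda_sz_{s1}z_{s2}$, which gives the second moment. By (A-i′), for nonrandom $a\in\mathbb R^p$,

$$E(a^Tz_2)^4=\sum_ra_r^4E(z_{r2}^4)+3\sum_{r\ne s}a_r^2a_s^2\le\gamma\|a\|^4.$$

Conditioning on $z_1$ gives $E(w_{12}^4)\le\gamma E(\sum_{s>k}\lambda_s^2z_{s1}^2)^2\le\gamma^2\tau^4$.

(b) Expand $\operatorname{tr}(W^4)=\sum w_{l_1l_2}w_{l_2l_3}w_{l_3l_4}w_{l_4l_1}$. A term with four distinct indices has mean $\operatorname{tr}(\Sigma_*^4)\le\lambda_{k+1}^2\tau^2$. Every other nonzero term has $l_1=l_3$ or $l_2=l_4$, so there are at most $2n^3$ of them. By (a) and Hölder's inequality,

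$$E\|W\|^4\le E\operatorname{tr}(W^4)\le n^4\lambda_{k+1}^2\tau^2+2n^3\gamma^2\tau^4=o(n^4\tau^4).$$

The diagonal entries $\sum_{s>k}\lambda_sz_{sl}^2$ of $D$ have mean $\operatorname{tr}(\Sigma_*)$. Their variance is at most $\gamma\tau^2$, because the $z_{sl}^2$ are uncorrelated. Hence $E\|D-\operatorname{tr}(\Sigma_*)I_n\|_F^2\le n\gamma\tau^2$.

(c) Let $c$ be a column of $C$. Entries in a row of $W$ are uncorrelated, so $E\|Wc\|^2\le n\tau^2\|c\|^2$.

For $j\le k$ and $l\ne l'$, put $\xi_{ll'}=z_{jl}w_{ll'}$. It has mean zero given $z_l$. It also has mean zero given $z_{l'}$, because $E(z_{jl}Ay_l)=0$. Thus terms belonging to different unordered pairs are uncorrelated. Moreover, $E(\xi_{ll'}^2)=\sum_{s>k}\lambda_s^2E(z_{jl}^2z_{sl}^2)=\tau^2$. The $j$th entry of $Z^TWc$ therefore has second moment

$$\sum_{l<l'}E(c_{l'}\xi_{ll'}+c_l\xi_{l'l})^2\le2n\tau^2\|c\|^2.$$

Sum over $j$ and over the columns of $C$. ∎

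Now define

$$U=[\hat u_1,\dots,\hat u_k],\quad\Theta=\Big(\frac{n-2}{n-1}\Big)^2\operatorname{diag}(\tilde\lambda_1,\dots,\tilde\lambda_k),\quad Q=\frac{P_nZ}{(n-1)^{1/2}},\quad G=U^TQ.$$

The $k\times k$ matrix $G$ records how the estimated components mix the true ones. We never need it to be close to a diagonal matrix.

**Lemma 3** *Assume (A-i′), (A-ii′) and (A-v). Then $\Theta$ is positive definite with probability tending to one, $\Theta^{-1}=O_P(1/\tau)$, $G=O_P(1)$, and*

$$G\Lambda_k=\Theta G+o_P(\tau),\qquad G^T\Theta G=\Lambda_k+o_P(\tau),\qquad U^T=GQ^T+o_P(1). \tag{8}$$

*Proof* The matrix $Q^TQ$ is the sample covariance matrix of $k$ uncorrelated standardized variables with bounded fourth moments. So $Q^TQ=I_k+O_P(n^{-1/2})$, and $Q$ and $G$ are $O_P(1)$. By (6),

$$\Lambda_kQ^TQ=\Lambda_k+o_P(\tau),\qquad\Lambda_k^{1/2}Q^TQ\Lambda_k^{1/2}=\Lambda_k+o_P(\tau). \tag{9}$$

Put $\kappa=\operatorname{tr}(\Sigma_*)/(n-1)$. Since $XP_n=YP_n$, (7) and Lemma 2(b) give

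$$S_D-\kappa P_n=Q\Lambda_kQ^T+o_P(\tau). \tag{10}$$

On $1_n^\perp$, the eigenvalues of $Q\Lambda_kQ^T$ are those of $\Lambda_k^{1/2}Q^TQ\Lambda_k^{1/2}$, followed by zeros. Weyl's inequality states that the ordered eigenvalues of two symmetric matrices differ by at most the norm of their difference. Applied to (9) and (10), it gives

$$\max_{j\le k}|\hat\lambda_j-\kappa-\lambda_j|=o_P(\tau),\qquad\max_{k<j\le n-1}|\hat\lambda_j-\kappa|=o_P(\tau). \tag{11}$$

The shift $\kappa$ cancels in (4), so $\tilde\lambda_j=\lambda_j+O(\lambda_1/n)+o_P(\tau)$ for $j\le k$. Hence $\Theta=\Lambda_k+o_P(\tau)$. As $\tau=O(\lambda_k)$, this proves the claims about $\Theta$.

The matrices $U\Theta U^T$ and $S_D-\kappa P_n$ vanish on $1_n$ and are diagonal in the basis $(\hat u_j)$. By (11), they differ by $o_P(\tau)$. So (10) becomes

$$U\Theta U^T=Q\Lambda_kQ^T+o_P(\tau). \tag{12}$$

Multiplying (12) on the right by $Q$ and using (9), we get $U\Theta G=Q\Lambda_k+o_P(\tau)$. Multiplying this on the left by $U^T$, and then by $Q^T$ instead, gives the first two relations in (8). Finally, multiplying (12) on the left by $U^T$ gives

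$$\Theta U^T=G\Lambda_kQ^T+o_P(\tau)=\Theta GQ^T+o_P(\tau).$$

Applying $\Theta^{-1}$ gives the third relation. ∎

### Proof of Proposition 2

*Step 1: an exact formula for the scores.* Let $\bar y_{(l)}$ be the mean of the $y_i$ with $i\ne l$. Since $XP_n\hat u_j=Y\hat u_j$ and $XP_ne_l=\frac{n-1}n(y_l-\bar y_{(l)})$, definition (5) reads

$$\widetilde V=(n-1)^{-1/2}\Theta^{-1/2}U^T\big[Y^TX-\operatorname{diag}\{(y_l-\bar y_{(l)})^Tx_l\}\big].$$

Splitting $I_p=(I_p-A)+A$ gives $Y^TX=Z\Lambda_k^{1/2}V+W+D+Y^T\mu_*1_n^T$. The matrix in square brackets is therefore

$$Z\Lambda_k^{1/2}V+W+Y^T\mu_*1_n^T+\operatorname{diag}(d_l),\qquad d_l=\bar y_{(l)}^Tx_l-\sum_{j\le k}\lambda_jz_{jl}^2-y_l^T\mu.$$

The large matrix $D$ has cancelled. Put $B=\Lambda_k^{-1/2}VC$. As $U^TZ=(n-1)^{1/2}G$, we obtain

$$\widetilde VC=\Theta^{-1/2}(\Theta GB+R), \tag{13}$$

where

$$R=(G\Lambda_k-\Theta G)B+(n-1)^{-1/2}U^T\{W+Y^T\mu_*1_n^T+\operatorname{diag}(d_l)\}C.$$

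*Step 2: the sizes of $B$ and $R$.* Put $\rho=\tau+n\Delta$. We claim that

$$\|B\|_F^2=O_P(\rho/\tau),\qquad\|R\|_F^2=o_P(\tau\rho). \tag{14}$$

The columns of $\Lambda_k^{-1/2}V$ are i.i.d. with identity covariance, and their mean has squared norm at most $\Delta/\lambda_k$. Since $\|C^T1_n\|^2\le n$, we have $E\|B\|_F^2\le k+n\Delta/\lambda_k=O(\rho/\tau)$. This proves the first claim. With (8), it also handles the first term of $R$.

For the term containing $W$, note that $Q-(n-1)^{-1/2}Z=O_P(n^{-1/2})$. So (8) gives $U^T=(n-1)^{-1/2}GZ^T+o_P(1)$. By Lemma 2(c),

$$\|U^TWC\|_F\le O_P(n^{-1/2})\|Z^TWC\|_F+o_P(1)\|WC\|_F=o_P(n^{1/2}\tau).$$

For the last two terms we use $\|U\|=1$ and second moments. First,

$$E\|Y^T\mu_*1_n^TC\|_F^2\le n^2\mu_*^T\Sigma_*\mu_*\le n^2\lambda_{k+1}\Delta=o(n\tau\rho).$$

Second, the $d_l$ are identically distributed, and $\bar y_{(l)}$ is independent of $x_l$. Using $\operatorname{tr}(\Sigma^2)\le k\lambda_1^2+\tau^2=O(\lambda_1^2)$ and (6), we find

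$$\begin{aligned}E\|\operatorname{diag}(d_l)C\|_F^2=E(d_1^2)&\le3\Big\{\frac{\operatorname{tr}(\Sigma^2)+\mu^T\Sigma\mu}{n-1}+\gamma k^2\lambda_1^2+\mu^T\Sigma\mu\Big\}\\&=O(\lambda_1^2+\lambda_1\Delta)=o(n\tau\rho).\end{aligned}$$

This proves (14).

*Step 3: expanding the square.* By (13),

$$\|\widetilde VC\|_F^2=\operatorname{tr}(B^TG^T\Theta GB)+2\operatorname{tr}(B^TG^TR)+\operatorname{tr}(R^T\Theta^{-1}R).$$

By Lemma 3 and (14), the first term is $\operatorname{tr}(B^T\Lambda_kB)+o_P(\rho)$, and the other two are $o_P(\rho)$. Since $\operatorname{tr}(B^T\Lambda_kB)=\|VC\|_F^2$, the proof is complete. ∎

### Proof of Proposition 1

We use Theorem 1 of Hall (1984). Let $\eta_1,\dots,\eta_n$ be i.i.d., and let $\phi$ be a symmetric kernel with $E\{\phi(\eta_1,\eta_2)\mid\eta_1\}=0$ and $0<\sigma^2=E\phi(\eta_1,\eta_2)^2<\infty$. Put $g(a,b)=E\{\phi(\eta_1,a)\phi(\eta_1,b)\}$. If

$$\{Eg(\eta_1,\eta_2)^2+n^{-1}E\phi(\eta_1,\eta_2)^4\}/\sigma^4\to0,$$

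then $\sum_{l<l'}\phi(\eta_l,\eta_{l'})/\{n(n-1)\sigma^2/2\}^{1/2}\Rightarrow N(0,1)$. The kernel may depend on $n$. So may the law of $\eta_l$, since a random vector can be represented as a function of a uniform variable.

Take $\eta_l=y_l$ and $\phi(a,b)=a^TAb$. Then $\sigma=\tau$ and $g(a,b)=a^T\Sigma_*b$, so $Eg(y_1,y_2)^2=\operatorname{tr}(\Sigma_*^4)\le\lambda_{k+1}^2\tau^2=o(\tau^4)$. With Lemma 2(a), Hall's condition holds, and

$$\zeta=\sum_{l<l'}w_{ll'}\big/\{n(n-1)\tau^2/2\}^{1/2}\Rightarrow N(0,1).$$

Substituting $x_l=y_l+\mu$ in $T_{DT}$ gives

$$T_{DT}=\Delta_*+K_{1*}^{1/2}\zeta+\frac2n\sum_l\mu_*^Ty_l.$$

The last term has mean zero and variance $K_{2*}\le4\lambda_{k+1}\Delta_*/n$, which is $o(K_{1*}+\Delta_*^2)$ by (6). ∎

### Proofs of Theorem 1 and Corollary 1

Apply Proposition 2 with $C=n^{-1/2}1_n$ and with $C=n^{-1/2}I_n$. By (2), $\widehat T_{DT}-T_{DT}=o_P(\tau/n+\Delta)$. Condition (A-vi) gives $\Delta=O(\Delta_*)$, which proves the first assertion of Theorem 1. With Proposition 1, we obtain

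$$\widehat T_{DT}=\Delta_*+K_{1*}^{1/2}\zeta+o_P(K_{1*}^{1/2}+\Delta_*). \tag{15}$$

Under (A-iii), the remainder is $o_P(K_{1*}^{1/2})$ and $K_*/K_{1*}\to1$, which gives the second assertion. Under (A-iv), dividing (15) by $\Delta_*$ gives Corollary 1. ∎

### Proof of Lemma 1

The theorem of Eckart and Young (1936) states that the squared Frobenius distance from a matrix to the matrices of rank at most $r$ is the sum of its squared singular values after the $r$ largest. Thus $\widehat\Psi_{k+1}$ is this squared distance for $S_{D(1)}$ and $r=k$.

Let $M$ be the upper right $n_1\times n_2$ block of $W$, divided by $\{(n_1-1)(n_2-1)\}^{1/2}$. By (7), $S_{D(1)}-P_{n_1}MP_{n_2}$ has rank at most $k$. Hence $\widehat\Psi_{k+1}\le\|P_{n_1}MP_{n_2}\|_F^2\le\|M\|_F^2$.

Also, $P_{n_1}MP_{n_2}-M$ has rank at most two. So if $L$ is a best rank-$k$ approximation to $S_{D(1)}$, then $S_{D(1)}-L$ differs from $M$ by a matrix of rank at most $2k+2$. Applying the Eckart–Young theorem to $M$, we get

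$$\|M\|_F^2-(2k+2)\|M\|^2\le\widehat\Psi_{k+1}\le\|M\|_F^2.$$

By Lemma 2(b), $\|M\|=o_P(\tau)$. The sum of the $w_{ll'}^2$ over the block has mean $n_1n_2\tau^2$. Its variance is at most $n^3\gamma^2\tau^4$, by Lemma 2(a) and because terms with no common index are independent. Hence $\|M\|_F^2=\tau^2\{1+o_P(1)\}$, and the same holds for $\widehat\Psi_{k+1}$. ∎

### Proof of Theorem 2

Put $\delta=\Delta_*/K_{1*}^{1/2}$. By (15) and Lemma 1,

$$\widehat T_{DT}/\widehat K_{1*}^{1/2}=\delta+\zeta+o_P(1+\delta).$$

Under $H_0$ we have $\delta=0$, which gives the size. For the power, it suffices to consider subsequences along which $\delta\to\delta_0\in[0,\infty]$.

If $\delta_0<\infty$, then $K_*/K_{1*}\to1$, and both the power and the stated expression tend to $\Phi(\delta_0-z_\alpha)$. If $\delta_0=\infty$, the standardized statistic tends to infinity in probability and $K_*=o(\Delta_*^2)$, so both tend to one. The latter case is (A-iv). ∎
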